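# Learning Each Agent's Fair Share from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner allocates $T$ items of $m$ types to $n$ agents and observes only a noisy utility of each recipient. The regret in Nash social welfare is known to grow as $\sqrt T$. We ask how quickly *every agent* can be brought to her own competitive-equilibrium utility. For equal budgets and supplies, the minimax individual regret is $\tilde\Theta((nm)^{1/3}T^{2/3})$ whenever $T\ge\max(nm,m^4/n^2)$. Our algorithm attains this rate while keeping $\tilde O(\sqrt T)$ welfare regret. For $m\ge n$, we then prove a dichotomy for efficient division rules that covers bargaining solutions and all proportional rules. A rule has individual regret $\tilde O(\sqrt T)$ if its outcomes lie on a monotone path, and $\Omega(T^{2/3})$ otherwise. In particular, no efficient envy-free rule can be learned at the usual bandit rate.

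## 1 Introduction

Competitive equilibrium from equal incomes is a standard way to divide goods among agents with additive values. It is envy-free and Pareto optimal, and it maximizes Nash social welfare (NSW). When items arrive online and their values are visible, each agent's average utility can be made to approach its equilibrium value at rate $\tilde O(T^{-1/2})$ (Gao et al., 2021).

Yamada et al. (2024) introduced the version in which values must be learned from bandit feedback. They obtained NSW regret $\tilde O(\mathrm{poly}(n,m)\sqrt T)$ and placed the problem in the easy class of partial monitoring. They also suggested that many problems with latent equilibrium parameters might be equally easy.

However, a fairness rule makes a promise to each agent, and NSW is insensitive to transfers between agents near its optimum. Through strong concavity, $\sqrt T$ welfare regret yields only a $T^{3/4}$ bound on an individual's loss.

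**Example 1 (Exploration at another agent's expense).** There are two equally likely types. Agent 1 values them at $(1,1+\Delta)$ and agent 2 at $(1/2,1)$. If $\Delta=0$, the equilibrium gives type $i$ to agent $i$. For small $\Delta>0$, agent 1 is also entitled to about a $\Delta/2$ fraction of type 2. Telling the cases apart requires giving her about $\Delta^{-2}$ items of type 2. If $\Delta=0$, this barely affects NSW, but agent 2 loses the items and can be repaid only at half value. Some agent therefore loses about $\min(\Delta^{-2},\Delta T)$, which can be $T^{2/3}$.

This paper determines the cost of learning each agent's share, and identifies the rules that avoid it.

First, we find the minimax individual regret, including its dependence on the size of the market (Theorems 1 and 2). The difficulty in the upper bound is that estimation errors add up along chains of agents who are indifferent between goods. We prove a stability lemma that has no dependence on the length of these chains. We then design an algorithm, Mirror Ascent UCB (MA-UCB), that reaches the hypothesis of the lemma while treating every agent nearly fairly.

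Second, we show that the obstruction in Example 1 is almost universal (Theorem 3). Among efficient rules that meet a weak consistency condition, only the monotone path solutions of bargaining theory escape it. The only symmetric one is the egalitarian solution of Kalai (1977).

We now turn to other related work. Agrawal and Devanur (2014) obtain $\sqrt T$ regret for concave aggregate objectives. Guo et al. (2022) obtain $\tilde O(\sqrt T)$ losses in exchange economies. Their losses measure violations of equilibrium or fairness conditions rather than the shortfall from the true equilibrium. Procaccia et al. (2024) and Schiffer and Zhang (2025) prove $T^{2/3}$ lower bounds for utilitarian welfare under per-round fairness constraints, whereas our lower bounds place no constraint on the algorithm. Tossou et al. (2019) find $T^{2/3}$ individual regret for bargaining above maximin values in two-player repeated games. Harada et al. (2025) obtain $\tilde O(\sqrt T)$ regret for max-min allocation, and the easy direction of our dichotomy uses optimism in the same way.

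Monotone path solutions were axiomatized by Thomson and Myerson (1980). Here they arise from a statistical requirement. One step of our proof derives a form of the "independence of lost bids" axiom of Bogomolnaia et al. (2016).

## 2 Problem setup

We use the model of Yamada et al. (2024). There are $n\ge2$ agents with budgets $B_i>0$ summing to one, and $m\ge2$ item types. In each round $t\le T$, a type $j(t)$ is drawn independently from a distribution $s$, and the planner gives the item to an agent $i(t)$.

For each pair $e=(i,j)$, the successive utilities are i.i.d. and $\sigma$-sub-Gaussian with mean $v_e\in[l,h]$, where $l>0$. They are independent across pairs and of the arrivals. Only the recipient's utility is observed. Let $U_i$ be the total realized utility of agent $i$, and let $N_e$ be the number of times pair $e$ is used.

The feasible per-round utilities form the polytope
$$\mathcal U(v)=\Big\{\big(\textstyle\sum_j s_jv_{ij}x_{ij}\big)_i:\ x\ge0,\ \sum_i x_{ij}\le1\Big\}.$$
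The equilibrium utility vector $u^*$ maximizes $\prod_i u_i^{B_i}$ over $\mathcal U(v)$ (Eisenberg and Gale, 1959). We call the maximum $\mathrm{ONSW}$ and write $\mathrm{NSW}(T)=\prod_i (U_i)_+^{B_i}$. The *individual regret* of agent $i$ is
$$\mathrm{Regret}_i(T)=\big(T-U_i/u_i^*\big)_+ .$$
It counts the rounds of equilibrium consumption that she misses. The positive part is taken before any expectation, so a windfall in one run does not cancel a loss in another.

The planner knows neither $v$ nor $s$. It knows $B,l,h,\sigma,T$ and a number
$$K\ge n/s_{\min}+m/B_{\min}.$$
For equal budgets and supplies one can take $K=2nm$. We put $\kappa=h/l$ and $\Lambda=\lceil\log_2(KT)\rceil$. Outside Appendix C, constants $C,C_1,C_2,\dots$ depend only on $l,h,\sigma$, and $C$ may change from line to line.

## 3 Spending Plans for Our Setting

We regard each type as one divisible good and put $c_{ij}=\log(s_jv_{ij})$. A *plan* is a matrix $b\ge0$ with row sums $B_i$. It induces prices $P_j(b)=\sum_i b_{ij}$.

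The optimality conditions of the Eisenberg–Gale program give an equilibrium plan $b^*$ with prices $P_j^*=e^{q_j^*}$. Define
$$a_i^*=\max_j(c_{ij}-q_j^*),\qquad g_{ij}=a_i^*+q_j^*-c_{ij}\ge0 .$$
Then $u_i^*=B_ie^{a_i^*}$, and the *gap* $g_e$ vanishes wherever $b_e^*>0$.

Every good has a buyer, so the ratios $P_j^*/s_j$ differ by a factor of at most $\kappa$. Since $P^*$ and $s$ both sum to one,
$$s_j/\kappa\le P_j^*\le\kappa s_j,\qquad u_i^*\ge lB_i. \tag{1}$$

We use the objective of Shmyrev (2009),
$$W(b)=\sum_e c_eb_e-H(b),\qquad H(b)=\sum_jP_j(b)\log P_j(b).$$
Substituting $c_{ij}=a_i^*+q_j^*-g_{ij}$ shows that every plan satisfies
$$W(b^*)-W(b)=\sum_e g_eb_e+\mathrm{KL}(P(b)\,\|\,P^*)\ \ge\ \sum_e g_eb_e. \tag{2}$$

## 4 Proposed Method

### 4.1 Confidence curves

Let $t_j[k]$ be the round of the $k$th arrival of type $j$. Let $\hat v_e[k]$ be the mean of the first $k$ observations of $e=(i,j)$, clipped to $[l,h]$. Put
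$$\hat c_e[k]=\log\big(\hat v_e[k]\cdot k/t_j[k]\big).$$
For an integer $L$ fixed below, define $\hat c_e(z)$ on $z>0$ by setting $\hat c_e(2^{-d})=\hat c_e[L4^d]$ for $d=0,1,\dots$. We interpolate linearly between these points and keep the function constant for $z\ge1$.

Thus $\hat c_e(z)$ is an estimate at accuracy $z$. Evaluating it takes at most $4L\max(1,z^{-2})$ observations of $e$. Later observations are deliberately ignored, so the curve never changes. The *upper confidence curve* is
$$\bar c_e(z)=\hat c_e(z)+3z/4 .$$

### 4.2 MA-UCB

The algorithm works in epochs with accuracy $\rho=\rho_0,\rho_0/2,\dots$, where $\rho_0=1+\log\kappa$. For sufficiently large integers $C_1,\dots,C_4$, its parameters are
$$\gamma=\frac{\rho^3}{C_1K\Lambda^4},\qquad L=C_2\Lambda,\qquad \tau=\Big\lceil\frac{C_3L}{\gamma}\Big\rceil,\qquad R=C_4\Lambda .$$

> **Algorithm 1 (MA-UCB).** Set $\rho=\rho_0$ and allocate uniformly at random for a block of $\tau$ rounds. Let $E$ be the set of all pairs. Set $b_e=1/K$ and $\hat q_j=\log(L/t_j[L])$. Repeat the following epoch until round $T$.
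>
> 1. For $(i,j)\in E$, put $\hat a_{ij}=\hat c_{ij}(\rho)-\hat q_j$. Delete from $E$ every pair with $\hat a_{ij}<\max_{k:(i,k)\in E}\hat a_{ik}-3\rho$.
> 2. Let $\mathcal B$ be the set of plans $b'$ supported on $E$ with $|\log P_j(b')-\hat q_j|\le2\rho$ for all $j$.
> 3. Repeat $R$ times:
>    - With $z_e=\sqrt{\gamma/b_e}$, replace $b$ by
>    $$\arg\max_{b'\in\mathcal B}\ \sum_{e\in E}\Big[(\bar c_e(z_e)-z_e)\,b'_e+2\sqrt{\gamma b'_e}\Big]-H(b').$$
>    - For a block of $\tau$ rounds, give an item of type $j$ to agent $i$ with probability proportional to $\tilde b_{ij}=b_{ij}+(\rho/K)\,\mathbb I[(i,j)\in E]$.
> 4. Set $\hat q_j=\log P_j(b)$, halve $\rho$, and update $\gamma$ and $\tau$.

If a step is undefined, for example because observations are missing, the algorithm allocates arbitrarily from then on. We show that this is unlikely. In total, MA-UCB solves $O(\Lambda^2)$ convex programs.

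## 5 Analysis

We begin with the lower bound, then analyze MA-UCB, and finally consider other division rules. Complete proofs are in the appendices.

### 5.1 Regret lower bound

**Theorem 1 (Regret lower bound).** *Let $B_i=1/n$, $s_j=1/m$ and $T\ge\max(nm,m^4/n^2)$. Let the feedback be Bernoulli, or Gaussian with unit variance. For every algorithm, there are $v\in[1/16,3/4]^{n\times m}$ and an agent $i$ such that*
$$\mathbb E[\mathrm{Regret}_i(T)]\ge (nm)^{1/3}T^{2/3}/768 .$$

*Proof sketch.* We build a market with $\Omega(nm)$ unused pairs of gap zero, all of which move goods from one side of the market to the other. Regret $\rho T$ permits only $O(\rho T)$ such transfers, so some pair is sampled $O(\rho T/(nm))$ times. Raising its value by $\Delta$ raises its agent's entitlement by a factor $1+\Omega(\Delta)$.

### 5.2 Stability of equilibrium prices

The next lemma concerns equilibria of optimistic values in which the bonus of each pair is controlled by the money spent on that pair.

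**Lemma 1 (Stability).** *Let $\rho\le\rho_0$ and $\gamma=\rho^3/(C_1K\Lambda^4)$. Let $E$ contain the support of $b^*$, and let $b$ be a plan with support $E$. Suppose there are numbers $a_i$ such that*
$$0\le a_i+\log P_j(b)-c_{ij}\le\sqrt{\gamma/b_{ij}}\qquad\text{for all }(i,j)\in E .$$
*Then $|\log P_j(b)-q_j^*|\le\rho/4$ for every $j$.*

*Proof sketch.* Place the agents and goods on a line according to the errors in their multipliers and prices. A large price error forces money to cross every intermediate point. A pair that spans distance $x$ carries at most $\gamma/x^2$. At a suitable point, few crossing pairs are short, so too little money can cross.

### 5.3 Regret upper bound of MA-UCB

**Theorem 2 (Regret upper bound).** *For arbitrary budgets and supplies and every $T\ge K$, MA-UCB satisfies*
$$\mathbb E\big[\max_i\mathrm{Regret}_i(T)\big]\le C\,K^{1/3}T^{2/3}\Lambda^2$$
*and*
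$$\mathbb E\big[T\cdot \mathrm{ONSW}-\mathrm{NSW}(T)\big]\le C\cdot\mathrm{ONSW}\sqrt{KT}\,\Lambda^3 .$$

With $K=2nm$, the first bound matches Theorem 1 up to the factor $\Lambda^2$.

*Proof sketch.* Lemma 1 asks for a plan whose pairs have been sampled in proportion to that same plan, which appears circular. The confidence curves remove the circularity. Integrating them gives a fixed concave function whose maximizer satisfies the lemma, and playing a plan reveals the gradient at that plan. Step 3 is mirror ascent on this function, and it converges linearly. All iterates lie in $\mathcal B$, where each agent loses only an $O(\rho)$ fraction of her utility.

Mirror descent on Shmyrev's program is due to Birnbaum et al. (2011). The square-root regularizer comes from adversarial bandits (Audibert and Bubeck, 2009). The linear convergence argument follows Lu et al. (2018).

### 5.4 Regret of other division rules

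Fix $2\le n\le m$, a known distribution $s>0$, and Gaussian feedback with unit variance. A *rule* $F$ assigns to each $v\in(0,\infty)^{n\times m}$ a Pareto optimal point of $\mathcal U(v)$ with positive coordinates. We assume no continuity. The minimax regret of $F$ on a box is
$$\mathcal R_F(T;l,h)=\inf_{\text{algorithms}}\ \sup_{v\in[l,h]^{n\times m}}\mathbb E\Big[\max_i\big(T-U_i/F_i(v)\big)_+\Big].$$

A rule is *admissible* if $F(v)=F(v')$ whenever $v$ and $v'$ have rank one and $\mathcal U(v)=\mathcal U(v')$. This restricts the rule only on markets where all agents have the same preferences. Two large classes are admissible:

- Bargaining solutions, that is, rules that depend only on $\mathcal U(v)$.
- Proportional rules, that is, rules with $F_i(v)\ge\frac1n\sum_js_jv_{ij}$. In rank one, these inequalities must be equalities. Envy-free rules are proportional.

We call $F$ a *path rule* if, for all $v$ and $v'$, either $F(v)\le F(v')$ or $F(v)\ge F(v')$ coordinatewise.

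**Theorem 3 (Dichotomy).** *Let $F$ be an admissible rule.*

1. *If $F$ is a path rule, then $\mathcal R_F(T;l,h)=O(\sqrt{T\log T})$ on every box.*
2. *Otherwise, $\liminf_{T\to\infty}\mathcal R_F(T;l,h)/T^{2/3}>0$ on some box.*

*Proof sketch.* Regret $o(T^{2/3})$ prevents $F$ from responding at first order to the value of a pair that is costly to sample. This has two consequences. If the outcome on a utility simplex lies inside a facet of a smaller market, it is also the outcome there. Moreover, tilting the simplex about its outcome leaves the outcome fixed. Two incomparable outcomes would lie on a common tilted simplex, which is impossible.

**Corollary 1.** *Case 2 holds for every proportional rule and for every scale-invariant bargaining solution, including the Nash and Kalai–Smorodinsky solutions. Among admissible rules that give equal utilities when all agents are identical, only the egalitarian rule falls under case 1.*

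*Proof.* When $v_{ij}=V_i$ for all $j$, a proportional or scale-invariant rule gives $F_i=\theta_iV_i$ for fixed $\theta_i>0$. These outcomes are not all comparable. For the second claim, the range of the rule contains the positive diagonal. A point comparable with every point of the diagonal lies on it. ∎

### 5.5 Discussion on the rate of regret

In partial monitoring, the rates $\sqrt T$ and $T^{2/3}$ separate easy problems from hard ones (Bartók et al., 2014). Learning a Fisher market is easy for welfare and hard for individuals. By Theorem 2, one algorithm attains both exponents.

Theorem 3 also settles, for individual guarantees, how far the suggestion of Yamada et al. (2024) extends. Both the egalitarian rule and the competitive rule are supported by latent multipliers that depend on all agents, so such parameters do not decide the rate. What matters is whether the agents' entitlements always move in the same direction.

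## 6 Conclusion

We determined the minimax individual regret of learning a competitive division, up to logarithmic factors, and characterized the admissible rules that can be learned at the $\sqrt T$ rate.

Our lower bound covers every $T\ge nm$ when $m\le n$. For $m>n$, it leaves open the range $nm\le T<m^4/n^2$. The dichotomy for $m<n$ is also open, as is the question of whether the simpler DA-UCB algorithm of Yamada et al. (2024) matches Theorem 2.

## A Proof of Theorem 1

Both lower bounds use the standard change of measure. For any algorithm, the KL divergence between the laws of the history under $v$ and $v'$ equals $\sum_e\mathbb E_v[N_e]\,\mathrm{KL}_e$, where $\mathrm{KL}_e$ is the divergence of one observation of $e$. If this sum is at most $1/8$, Pinsker's inequality shows that the probability of any event changes by at most $1/4$.

**The base model.** Let $d=\min(n,m)$. Split the agents into groups $S_1,\dots,S_d$ and the types into groups $J_1,\dots,J_d$, with sizes as equal as possible. One of these partitions consists of singletons. Put $\omega_k=|S_k|/n$, and for $j\in J_k$ put $p_j=m\omega_k/|J_k|\in[1/2,2]$.

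Call the first $\lfloor d/2\rfloor$ groups *left* and the others *right*. A *crossing pair* consists of a left agent and a right type. There are at least $n/6$ left agents and at least $m/4$ right types.

Set $v_{ij}=p_j/4$ if $i$ and $j$ have the same group index or form a crossing pair. Set $v_{ij}=p_j/8$ otherwise. Sharing $J_k$ equally within $S_k$ is an equilibrium at prices $P_j=p_j/m$. Every agent has utility $u=1/(4n)$.

**The alternative models.** Let $\Delta=\frac12(nm/T)^{1/3}$, so that $\Delta\le\frac12\min(1,n/m)$. Take a crossing pair $e=(i,j)$ with $i\in S_k$ and $j\in J_{k'}$, and multiply $v_e$ by $1+\Delta$. We claim that the equilibrium utility of $i$ becomes at least $u(1+\Delta/4)$.

Let $x_0$ solve $1+x_0/\omega_{k'}=(1+\Delta)(1-x_0/\omega_k)$. Since $\omega_k/\omega_{k'}\le2$ and $\Delta|J_{k'}|\le1$,
$$\frac{x_0}{\omega_k}=\frac{\Delta}{\omega_k/\omega_{k'}+1+\Delta}\ge\frac\Delta4,\qquad x_0\le\Delta\omega_{k'}\le \frac{p_j}{m}.$$
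Put $x=\min(x_0,1/n)$. Multiply the prices in $J_k$ by $1-x/\omega_k$ and those in $J_{k'}$ by $1+x/\omega_{k'}$. Let agent $i$ spend $x$ on $j$, and let all other money be spent within groups so that the market clears.

The price factors differ by a ratio of at most $1+\Delta<2$, and no right type has become cheaper. Hence every agent other than $i$ still finds the types of her own group optimal. For agent $i$, type $j$ is optimal. Either $x=x_0$ and her own types are optimal too, or she spends her whole budget on $j$. So this is an equilibrium, and her utility is
$$\frac{u(1+\Delta)}{1+x/\omega_{k'}}\ge\frac{u}{1-x_0/\omega_k}\ge u(1+\Delta/4).$$

**A rarely sampled pair.** Put $\rho=\Delta/384$. We may assume that every agent has expected regret at most $\rho T$ in the base model, since otherwise we are done.

Let $y_{ij}=p_j\mathbb E[N_{ij}]/T$, so that $\sum_iy_{ij}\le p_j/m$. Let $X$ be the sum of $y_{ij}$ over crossing pairs, and let $Y$ be its sum over right agents and left types. Each agent satisfies $4\mathbb E[U_i]/T\ge(1-\rho)/n$. Summing over all agents gives $1-Y/2\ge1-\rho$. Summing over the right agents, whose total budget we call $\omega$, gives $\omega-X+Y/2\ge(1-\rho)\omega$. Hence $X\le2\rho$, and the average of $\mathbb E[N_e]$ over crossing pairs is at most $96\rho T/(nm)$.

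Let $Z_i=(U_i/u-T)_+$. Since $\sum_i\mathbb E[U_i/u-T]\le0$, we have $\sum_i\mathbb E[Z_i]\le n\rho T$. The average over left agents is therefore at most $6\rho T$. Combining the two averages, some crossing pair $e=(i,j)$ satisfies
$$\mathbb E[N_e]\le192\rho T/(nm),\qquad \mathbb E[Z_i]\le12\rho T .$$

By Markov's inequality, the event $\mathcal E=\{U_i\le uT(1+\Delta/8)\}$ has probability at least $1-96\rho/\Delta=3/4$ in the base model. For the alternative model of $e$, both kinds of feedback give $\mathrm{KL}_e\le2\Delta^2$. The total divergence is thus at most $384\Delta^2\rho T/(nm)=1/8$.

So $\mathcal E$ has probability at least $1/2$ in the alternative model. There, $\mathcal E$ implies $\mathrm{Regret}_i(T)\ge\Delta T/9$. The expected regret is at least $\Delta T/18\ge\rho T$. ∎

## B Proofs on MA-UCB

### B.1 Proof of Lemma 1

Write $P=P(b)$, $\phi_i=a_i^*-a_i$ and $\psi_j=\log P_j-q_j^*$. Then
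$$\psi_j-\phi_i=(a_i+\log P_j-c_{ij})-g_{ij}.$$
The hypothesis gives two facts:

- (i) If $b_{ij}^*>0$, then $\psi_j\ge\phi_i$.
- (ii) If $\psi_j>\phi_i$, then $b_{ij}\le\gamma/(\psi_j-\phi_i)^2$.

For a level $\lambda$, let
$$A_\lambda=\{i:\phi_i\le\lambda\},\qquad J_\lambda=\{j:\psi_j>\lambda\},\qquad \Phi(\lambda)=\sum_{i\in A_\lambda,\ j\in J_\lambda}b_{ij}.$$
We write $B(A)$ and $P(J)$ for sums over sets.

**Money must cross each level.** By (i), agents outside $A_\lambda$ buy only from $J_\lambda$ in $b^*$. Hence $1-B(A_\lambda)\le P^*(J_\lambda)$. Conservation of money in $b$ gives $\Phi(\lambda)\ge P(J_\lambda)+B(A_\lambda)-1$. By the definition of $J_\lambda$,
$$P(J_\lambda)\ge e^\lambda P^*(J_\lambda),\qquad 1-P(J_\lambda)\le e^\lambda(1-P^*(J_\lambda))\le e^\lambda B(A_\lambda).$$
Therefore
$$\Phi(\lambda)\ge(e^\lambda-1)P^*(J_\lambda)\quad\text{and}\quad\Phi(\lambda)\ge(1-e^\lambda)B(A_\lambda). \tag{3}$$

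**Some level carries little money.** We claim that every interval $[\lambda_0,\lambda_1]$ of length $w$ contains a level $\lambda$ with
$$\Phi(\lambda)\le C\gamma\Lambda^2\,|A_{\lambda_1}|\,|J_{\lambda_0}|/w^2. \tag{4}$$
We may assume that both sets are nonempty. Given points $x_1,\dots,x_k$, discard the levels within distance $w/(16k)$ of one of them. This removes measure at most $w/8$. Over the rest of the interval, each function $1/|\lambda-x_r|$ has integral at most $2\log(17k)$. By Markov's inequality,
$$\sum_r\frac1{|\lambda-x_r|}\le\frac{16k\log(17k)}{w}$$
outside a further set of measure at most $w/8$.

Some level therefore satisfies this bound both for $(\phi_i)_{i\in A_{\lambda_1}}$ and for $(\psi_j)_{j\in J_{\lambda_0}}$. At that level, (4) follows from (ii) and the inequality $(\psi_j-\phi_i)^2\ge4(\psi_j-\lambda)(\lambda-\phi_i)$.

**Comparing the bounds.** Suppose that some $\psi_j>\rho/4$. Divide $[\rho/8,\rho/4]$ into $\Lambda$ equal intervals. On this range, $1\le|J_\lambda|\le m\le2^\Lambda$. So one of the intervals has $|J_{\lambda_0}|\le2|J_{\lambda_1}|$. By (1), (3) and (4),
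$$\frac\rho8\cdot\frac{s_{\min}}{\kappa}|J_{\lambda_1}|\le\frac{C\gamma\Lambda^4\,n\,|J_{\lambda_1}|}{\rho^2}.$$
Thus $\rho^3\le C\gamma K\Lambda^4$, with $C$ independent of $C_1$. This is false for large $C_1$.

Suppose instead that some $\psi_j<-\rho/4$. By (i), a buyer of $j$ in $b^*$ belongs to $A_{-\rho/4}$. Dividing $[-\rho/4,-\rho/8]$ in the same way gives an interval with $|A_{\lambda_1}|\le2|A_{\lambda_0}|$. Then
$$(1-e^{-\rho/8})B_{\min}|A_{\lambda_0}|\le C\gamma\Lambda^4\,m\,|A_{\lambda_0}|/\rho^2 .$$
Since $\rho\le\rho_0$, we reach the same contradiction. ∎

### B.2 The good event

Until Section B.4, assume $T\ge C_5K\Lambda^6$ for a large constant $C_5$. The first epoch then ends before round $T$, and every epoch that starts has $\tau\le8T$. We draw infinite sequences of arrivals and utilities in advance, so that all confidence curves are defined.

Let $\mathcal G$ be the intersection of the following two events.

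- For all $e=(i,j)$ and $L\le k\le8T$, both $|\log(\hat v_e[k]/v_e)|$ and $|\log(s_jt_j[k]/k)|$ are at most $\frac1{24}\sqrt{L/k}$.
- In every completed block, each pair whose expected count given the past is at least $L$ receives at least half of that count.

The first event is controlled by the sub-Gaussian tail bound and by the bound
$$\Pr\big(|s_jt_j[k]/k-1|>\delta\big)\le2e^{-k\delta^2/4}\qquad(0<\delta\le1)$$
for sums of geometric variables. The second fails with probability at most $nmTe^{-L/8}$, by the Chernoff bound. For large $C_2$ we obtain $\Pr(\mathcal G)\ge1-1/T$.

Fix an epoch. Since $4L/\gamma\le\tau\le8T$, the first event covers every node needed to evaluate the curves on $z\ge\sqrt\gamma$. The error at node $2^{-d}$ is at most $2^{-d}/12$. Hence $|\hat c_e(z)-c_e|\le z/12$, and the slopes of $\hat c_e$ lie in $[-1/4,1/4]$. So on $\mathcal G$, for $z\ge\sqrt\gamma$,
$$\tfrac23z\le\bar c_e(z)-c_e\le z,\qquad\text{and the slopes of }\bar c_e\text{ lie in }[\tfrac12,1]. \tag{5}$$

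### B.3 Convergence of mirror ascent

**Lemma 2.** *On $\mathcal G$, every step of MA-UCB is defined, and every epoch has the following properties.*

- *(a) At its start, $\|\hat q-q^*\|_\infty\le\rho$.*
- *(b) After Step 1, $E$ contains all pairs of gap zero, and $g_e\le6\rho$ on $E$.*
- *(c) Every plan computed in Step 3 satisfies $\sum_eg_eb_e\le6\sqrt{K\gamma}$.*

*Proof.* We use induction over epochs. For the first epoch, (a) follows from (1) and $\mathcal G$. Suppose that (a) holds in the current epoch and that the lemma holds in all earlier ones.

**Elimination.** We have $|\hat a_{ij}-(a_i^*-g_{ij})|\le\rho+\rho/12\le3\rho/2$. Each agent has a pair of gap zero in $E$. Hence pairs of gap zero survive and pairs of gap above $6\rho$ do not. This proves (b).

The plan $b^*$ lies in $\mathcal B$ and satisfies the price constraints strictly. So $\mathcal B$ contains a plan that is positive on $E$. The square root has infinite slope at zero, and therefore every iterate is positive on $E$.

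**Enough observations.** For $b\in\mathcal B$, (a) and (1) give
$$e^{-3\rho}P_j^*\le P_j(\tilde b)\le(e^{3\rho}+\kappa\rho)P_j^*\le Cs_j. \tag{6}$$
So a pair $e\in E$ is used with probability at least $\tilde b_e/C$ per round. Also, $\tilde b_e/\gamma=b_e/\gamma+C_1\Lambda^4/\rho^2$. For large $C_1$ and $C_3$, the block therefore yields at least
$$32L\max(1,\ b_e/\gamma,\ \rho^{-2})$$
observations of $e$. The same holds for the initial block, in which each pair has probability at least $1/K$. These observations suffice for the next update, even when it begins a new epoch with parameters $\rho/2$ and $\gamma/8$.

**The target plan.** For $b\in[0,1]^E$, define
$$\Psi(b)=\sum_{e\in E}\int_0^{b_e}\bar c_e\big(\sqrt{\gamma/x}\big)\,dx,\qquad G=\Psi-H .$$
By (5), the function $G$ is concave. Since $\sum_e\sqrt{b_e}\le\sqrt K$, plans supported on $E$ satisfy
$$W\le G\le W+2\sqrt{K\gamma}. \tag{7}$$

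Let $b^\circ$ maximize $G$ over all plans supported on $E$, with no price constraints. By (5), each term of $\Psi$ has infinite slope at zero, so $b^\circ$ is positive on $E$. The first-order conditions give numbers $a_i$ with
$$\bar c_{ij}\big(\sqrt{\gamma/b^\circ_{ij}}\big)-\log P_j(b^\circ)=a_i\qquad\text{on }E .$$
By (5), Lemma 1 applies. Using also (7) and $G(b^\circ)\ge G(b^*)$, we obtain
$$\|\log P(b^\circ)-q^*\|_\infty\le\rho/4,\qquad W(b^\circ)\ge W(b^*)-2\sqrt{K\gamma}. \tag{8}$$

**One update.** Let $\Omega(b)=-2\sum_{e\in E}\sqrt{b_e}$. Its Bregman divergence is
$$D(b',b)=\sum_{e\in E}\frac{(\sqrt{b'_e}-\sqrt{b_e})^2}{\sqrt{b_e}} .$$
With $z=\sqrt{\gamma/b_e}$, the partial derivatives of $\Psi+\sqrt\gamma\,\Omega$ and $\Psi+\frac12\sqrt\gamma\,\Omega$ are $\bar c_e(z)-z$ and $\bar c_e(z)-z/2$. By (5), the first function is convex and the second is concave. Thus
$$\tfrac12\sqrt\gamma D(b',b)\le\Psi(b)+\nabla\Psi(b)\cdot(b'-b)-\Psi(b')\le\sqrt\gamma D(b',b). \tag{9}$$

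Put $\chi(b')=\Psi(b)+\nabla\Psi(b)\cdot(b'-b)-H(b')$, which is concave in $b'$. The update $b^+$ in Step 3 maximizes $\chi-\sqrt\gamma D(\cdot,b)$ over $\mathcal B$. Its first-order condition gives, for every $b'\in\mathcal B$,
$$\chi(b')-\sqrt\gamma D(b',b)\le\chi(b^+)-\sqrt\gamma D(b^+,b)-\sqrt\gamma D(b',b^+).$$
Applying (9) to both sides yields
$$D(b',b^+)\le\tfrac12D(b',b)+\big(G(b^+)-G(b')\big)/\sqrt\gamma. \tag{10}$$
Here $b$ may be any vector in $(0,1]^E$. So (10) also covers the first update of an epoch.

**A uniform bound on the divergence.** Let $b'$ be either $b^*$ or the current target $b^\circ$. The sets $E$ decrease over time. By (a) and (8), the plan $b'$ therefore belongs to the set $\mathcal B$ of the current epoch and of every earlier epoch.

In any such epoch, with parameter $\gamma'\ge\gamma$ and objective $G'$, equations (2), (7) and (8) give $G'(b^+)-G'(b')\le4\sqrt{K\gamma'}$. So every update up to the end of the current epoch satisfies
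$$D(b',b^+)\le\tfrac12D(b',b)+4\sqrt K .$$
Initially, $D(b',b)\le\sqrt K+nm/\sqrt K\le2\sqrt K$. Deleting pairs from $E$ only removes nonnegative terms from $D$. Hence $D(b',b)\le8\sqrt K$ throughout.

**Completing the induction.** Taking $b'=b^*$ in (10) gives $G(b^*)-G(b^+)\le4\sqrt{K\gamma}$. Together with (2) and (7), this proves (c).

Taking $b'=b^\circ$ makes the last term of (10) nonpositive. After $R$ updates, $D(b^\circ,b)\le2^{3-R}\sqrt K$. Since $b_e\le1$, the triangle inequality gives
$$\Big(\sqrt{P_j(b^\circ)}-\sqrt{P_j(b)}\Big)^2\le\sum_i\Big(\sqrt{b_{ij}^\circ}-\sqrt{b_{ij}}\Big)^2\le2^{3-R}\sqrt K .$$
We have $P_j(b^\circ)\ge1/(CK)$ and $\rho^{-3}\le\tau\le8T$. For large $C_4$, it follows that $|\log P_j(b)-\log P_j(b^\circ)|\le\rho/4$. By (8), the new $\hat q$ is within $\rho/2$ of $q^*$. This is (a) for the next epoch. ∎

### B.4 Proof of Theorem 2

Let $r_i(t)u_i^*$ be the expected utility of agent $i$ in round $t$ given the past. Put $\bar U_i=u_i^*\sum_tr_i(t)$.

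**Conditional utilities.** Suppose that $T\ge C_5K\Lambda^6$ and that $\mathcal G$ holds. In a block of Step 3,
$$r_i=\sum_j\frac{\tilde b_{ij}}{B_i}\,e^{-g_{ij}}\,\frac{P_j^*}{P_j(\tilde b)} .$$
The $i$th row sum of $\tilde b$ lies in $[B_i,(1+\rho)B_i]$. By (6) and Lemma 2(b), we get $|\log r_i|\le C\rho$. Lemma 2(b) and (c) also give
$$\sum_iB_ir_i\ge1-C\sum_eg_e\tilde b_e\ge1-C(\sqrt{K\gamma}+\rho^2).$$
Now $\log r_i\ge r_i-1-C\rho^2$ and $\sqrt{K\gamma}\le\rho^{3/2}$. Hence
$$r_i\ge1-C\rho,\qquad\prod_ir_i^{B_i}\ge1-C\rho^{3/2}.$$
These bounds hold trivially in the initial block, because $\rho_0\ge1$.

The epoch with accuracy $\rho$ ends by round $CK\Lambda^6/\rho^3$. So in round $t$ we have $\rho\le C(K\Lambda^6/t)^{1/3}$. We sum over $t$ and use the superadditivity of the weighted geometric mean to obtain
$$\frac{\bar U_i}{u_i^*}\ge T-CK^{1/3}T^{2/3}\Lambda^2\ge\frac T2,\qquad
\frac{\prod_i\bar U_i^{B_i}}{\mathrm{ONSW}}\ge T-C\sqrt{KT}\Lambda^3. \tag{11}$$

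**Realized utilities.** There are constants $C'$ and $\theta_0\le1/C'$ such that any observation $X$ with mean $v\in[l,h]$ satisfies
$$\mathbb E[e^{-\theta X}]\le e^{-\theta v+\theta^2\sigma^2/2}\le1-\theta(1-C'\theta)v\qquad(0<\theta\le\theta_0).$$
Iterating conditional expectations gives $\mathbb E\exp\big(\theta[(1-C'\theta)\bar U_i-U_i]\big)\le1$. By Jensen's inequality,
$$Z=\max_i\big((1-C'\theta)\bar U_i-U_i\big)_+\quad\text{satisfies}\quad\mathbb E[Z]\le\log(n+1)/\theta .$$
Take $\theta=\theta_0\sqrt{K/T}$. Since $1/u_i^*\le K/l$,
$$\mathrm{Regret}_i(T)\le(T-\bar U_i/u_i^*)_++C'\theta T+KZ/l .$$
The last two terms have expectation at most $C\sqrt{KT}\Lambda$. The first term never exceeds $T$. This covers both the failure of $\mathcal G$ and the case $K\le T<C_5K\Lambda^6$. In the remaining case, (11) gives the first bound of the theorem.

When (11) holds, we also have $U_i\ge\bar U_i\big(1-C'\theta-2KZ/(lT)\big)$ for all $i$. The second bound follows from the second part of (11). In the exceptional cases, it suffices that the welfare regret is at most $T\cdot\mathrm{ONSW}$. ∎

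## C Proof of Theorem 3

In this appendix, constants may depend on $n,m,s,F$ and the compact sets under consideration, but not on $T$.

### C.1 Path rules

A path rule is monotone. Indeed, if $v\le v'$, then $F(v)\in\mathcal U(v')$. Comparability and the Pareto optimality of $F(v')$ then force $F(v)\le F(v')$. In particular, every $F_i$ is bounded away from zero on a box.

In each round, let $\bar v_e$ be the empirical mean plus $\sqrt{6\log T/k}$, where $k$ is the current count of $e$. Round it up to a multiple of $1/T$ and clip it to $[l,h]$. Use $\bar v_e=h$ if $k=0$. Play an allocation that realizes $F(\bar v)$ in the market $\bar v$.

With probability $1-O(1/T)$, we have $0\le\bar v_e-v_e\le C\sqrt{\log T/(k+1)}$ in all rounds. On this event, the virtual utility $\bar v_{i,j(t)}\mathbb I[i(t)=i]$ has conditional mean $F_i(\bar v)\ge F_i(v)$. The overestimates on the pairs used sum to $O(\sqrt{T\log T})$. The martingale errors from allocation and from noise have expected size $O(\sqrt T)$. This proves case 1.

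### C.2 Consequences of small regret

For case 2, assume that $\liminf\mathcal R_F/T^{2/3}=0$ on every box. We show that $F$ is a path rule.

Each box has a sequence of horizons $T\to\infty$, and algorithms with regret at most $\rho T$, such that $\rho^3T\to0$. Enlarging $\rho$ if necessary, we assume $\rho\ge T^{-1/2}$. Put $\eta=(\rho T)^{-1/2}$. Along the sequence,
$$\rho\to0,\qquad\eta\to0,\qquad\rho/\eta\to0 .$$

**Lemma 3.** *The rule $F$ is continuous. Moreover, for each box and each $\delta>0$, there is a constant $C$ with the following property along the sequence. Let $v,v'$ lie in the box, and let $F(v)$ maximize $\beta\cdot u$ over $\mathcal U(v)$ for some $\beta\in(0,1/\delta]^n$. Suppose that $\|v-v'\|_\infty\le\eta/C$, and that $v$ and $v'$ differ only on pairs with*
$$\beta_iv_{ij}\le\max_k\beta_kv_{kj}-\delta .$$
*Then $\|F(v)-F(v')\|_1\le C\rho$.*

*Proof.* Let $\bar u=U/T$. Then $\mathbb E_v[\bar u]\in\mathcal U(v)$ and $\mathbb E_v[(F_i(v)-\bar u_i)_+]\le h\rho$.

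Choose a supporting vector $\alpha\ge0$ at $F(v)$ with $\max_i\alpha_i=1$. Each agent $i$ receives some type $j$, on which $\alpha_iv_{ij}=\max_k\alpha_kv_{kj}\ge l$. So $\alpha_i\ge l/h$. Since $\alpha\cdot\mathbb E_v[\bar u-F(v)]\le0$, the expected surpluses are also $O(\rho)$. Thus
$$\mathbb E_v\|\bar u-F(v)\|_1\le C_0\rho$$
throughout the box.

Under $v$, the vector $\bar u$ is within $4C_0\rho$ of $F(v)$ with probability at least $3/4$. The same holds for $v'$. By the change of measure in Appendix A, the two events intersect when the divergence is at most $1/8$. Hence
$$\sum_e\mathbb E_v[N_e](v_e-v_e')^2\le\tfrac14\quad\Longrightarrow\quad\|F(v)-F(v')\|_1\le8C_0\rho. \tag{12}$$
The condition holds whenever $\|v-v'\|_\infty\le1/(2\sqrt T)$. As $\rho\to0$, the rule is continuous.

Under the remaining hypotheses,
$$\sum_{i,j}\mathbb E_v[N_{ij}]\big(\max_k\beta_kv_{kj}-\beta_iv_{ij}\big)\le T\beta\cdot\big(F(v)-\mathbb E_v[\bar u]\big)=O(\rho T).$$
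So the pairs on which $v$ and $v'$ differ are sampled $O(\eta^{-2})$ times in expectation, and (12) applies. ∎

For $\beta>0$, the markets $v_{ij}=p_j/\beta_i$ with $p>0$ and $\sum_js_jp_j=1$ all have the utility set $\{u\ge0:\beta\cdot u\le1\}$. By admissibility, they have a common outcome $f(\beta)$. The function $f$ is continuous and positive, and $\beta\cdot f(\beta)=1$.

**Lemma 4 (Facets).** *Let $\beta>0$. Suppose that $\mathcal U(v)$ has a facet $Q$ in the hyperplane $\beta\cdot u=1$, and that $f(\beta)$ lies in the relative interior of $Q$. Then $F(v)=f(\beta)$.*

*Proof.* Put $p_j=\max_i\beta_iv_{ij}$, so that $\sum_js_jp_j=1$. For $t\in[0,1]$, let
$$v^t_{ij}=(1-t)p_j/\beta_i+tv_{ij}.$$
Then $F(v^0)=f(\beta)$ and $Q\subseteq\mathcal U(v^t)\subseteq\{\beta\cdot u\le1\}$. Let $O$ be the open cone generated by the relative interior of $Q$. If $F(v^t)\in O$, Pareto optimality forces $\beta\cdot F(v^t)=1$.

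Consider an interval $[t_1,t_2]\subset(0,1]$ on which $F(v^t)\in O$. Each entry that varies with $t$ has slack
$$p_j-\beta_iv^t_{ij}\ge t_1(p_j-\beta_iv_{ij})>0 .$$
Divide the interval into $O(1/\eta)$ steps and apply Lemma 3 to each. This gives $\|F(v^{t_1})-F(v^{t_2})\|_1=O(\rho/\eta)\to0$. So $F(v^t)$ is constant on every such interval.

By continuity, $F(v^t)$ equals $f(\beta)$ up to and including the first time it leaves $O$. Since $f(\beta)\in O$, it never leaves. ∎

**Lemma 5 (Tilting).** *If $\beta,\beta'>0$ and $\beta'\cdot f(\beta)=1$, then $f(\beta')=f(\beta)$.*

*Proof.* **Triangular markets.** Split the types into nonempty groups $J_1,\dots,J_n$. Fix any order of the agents and number them accordingly. For positive $\beta,u$ with $\beta\cdot u=1$, define a market $w(\beta,u)$ by
$$w_{ij}=\frac{\beta_ku_k}{\beta_i\,s(J_k)}\times\begin{cases}1&i\le k,\\ 1/2&i>k,\end{cases}\qquad j\in J_k .$$
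The maximum of $\beta\cdot y$ over its utility set is one. It is attained exactly when each group $J_k$ goes entirely to agents $i\le k$. By the supply–demand form of Hall's theorem, the maximizing face is
$$\Big\{y\ge0:\ \beta\cdot y=1,\ \ \sum_{i\le k}\beta_i(y_i-u_i)\ge0\ \text{ for all }k<n\Big\}.$$
If all these partial sums are positive at $y=f(\beta)$, Lemma 4 gives $F(w(\beta,u))=f(\beta)$.

The same conclusion holds when $u=f(\beta)$. To see this, lower $u_1$ and raise $u_n$ slightly within the hyperplane, and then use continuity.

**Small tilts.** Fix a compact set $\mathcal C\subset(0,\infty)^n$. We claim that, along the sequence of a suitable box, all $\beta,\beta'\in\mathcal C$ satisfy
$$\beta'\cdot f(\beta)=1\ \text{ and }\ \|\beta-\beta'\|_1\le\eta/C\quad\Longrightarrow\quad\|f(\beta')-f(\beta)\|_1\le C\rho. \tag{13}$$

Let $u=f(\beta)$ and $u'=f(\beta')$, and assume $u'\ne u$. The numbers $\beta_i'(u_i'-u_i)$ sum to zero. Order the agents so that these numbers are nonincreasing. All proper partial sums are then positive, and hence
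$$F(w(\beta',u))=u',\qquad F(w(\beta,u))=u .$$
For every order, these markets lie in one box determined by $\mathcal C$. They agree on the pairs with $j\in J_i$, and they differ by $O(\|\beta-\beta'\|_1)$ elsewhere.

In $w(\beta,u)$, use the weights $2^{i/n}\beta_i$. Agent $k$ then has the strictly largest weighted value for each type in $J_k$, by a margin that is bounded below on $\mathcal C$. Giving $J_k$ to agent $k$ yields the utilities $u$. So $u$ maximizes this weighted sum, and Lemma 3 proves (13).

**Arbitrary tilts.** Now let $\beta,\beta'$ be as in the lemma, and put $u=f(\beta)$. Let $\mathcal C$ consist of the multiples, by factors in $[1/2,2]$, of points on the segment $[\beta,\beta']$. Put $R=\lceil C'/\eta\rceil$ for a large constant $C'$. Starting from $\beta^0=\beta$ and $u^0=u$, define
$$\alpha^r=\beta+\frac rR(\beta'-\beta),\qquad \beta^{r+1}=\frac{\alpha^{r+1}}{\alpha^{r+1}\cdot u^r},\qquad u^{r+1}=f(\beta^{r+1}).$$
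The vector $\beta^r$ is a multiple of $\alpha^r$ and satisfies $\beta^r\cdot u^r=1$. So we also have $\beta^r=\alpha^r/(\alpha^r\cdot u^r)$.

Every point $\alpha$ of the segment satisfies $\alpha\cdot u=1$. As long as $u/2\le u^r\le2u$, the vectors $\beta^r$ and $\beta^{r+1}$ therefore lie in $\mathcal C$ and are $O(1/R)$ apart. By (13), $\|u^{r+1}-u^r\|_1\le C\rho$.

Since $R\rho\to0$, this induction reaches $r=R$ for large $T$, and $u^R\to u$. Then $\beta^R=\beta'/(\beta'\cdot u^R)\to\beta'$. Continuity gives $f(\beta')=u$. ∎

### C.3 Completing the proof

Let $\Gamma$ be the range of $f$. Suppose that $u,u'\in\Gamma$ are incomparable. Then $u-u'$ has coordinates of both signs, so some $\beta>0$ satisfies $\beta\cdot u=\beta\cdot u'=1$. Lemma 5 gives $u=f(\beta)=u'$, a contradiction. Thus $\Gamma$ is totally ordered, and it remains to show that $F(v)\in\Gamma$ for every $v$.

The continuous positive curve $t\mapsto f(\mathbf 1/t)$ has coordinate sum $t$. It lies inside $\mathcal U(v)$ for small $t$ and outside for large $t$. So it meets the boundary at a positive point $u\in\Gamma$.

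Let $Q$ be a facet containing $u$. Its outer normal is nonnegative by free disposal. It is in fact positive, by the argument used for $\alpha$ in Lemma 3. Choose a point $y$ near $u$ in the relative interior of $Q$, and obtain $v'$ by multiplying row $i$ of $v$ by $u_i/y_i$.

Then $u$ lies in the relative interior of a facet of $\mathcal U(v')$. Scale its normal $\beta'>0$ so that $\beta'\cdot u=1$. Lemma 5 gives $f(\beta')=u$, and Lemma 4 gives $F(v')=u$. As $y\to u$ we have $v'\to v$, so $F(v)=u\in\Gamma$ by continuity. Hence $F$ is a path rule. ∎
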